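# Cautious Regret Minimization by Coupling Two Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Liakopoulos et al. (2019) on online convex optimization with adversarial long-term budget constraints. The theorem states that cautious online Lagrangian descent (COLD) has constraint residual $\mathcal O(\sqrt{VT})$, and regret $\mathcal O(KT/V+\sqrt T)$ against any action that balances its budget on every window of $K$ rounds. The original proof tracks the algorithm's virtual queue across overlapping windows. We instead give the benchmark a queue of its own and track the difference between the two. The algorithm's queue then cancels from the error terms in every round, and both guarantees follow from one telescoping sum. The algorithm, assumptions, parameters and rates are unchanged.

## 1. Introduction

Picture two advertisers who face the same $T$ days of unpredictable prices. The first learns as she goes. On day $t$ she bids $x_t$, suffers a loss $f_t(x_t)$, and exceeds her daily allowance by $g_t(x_t)$, which may be negative. The second repeats one bid, chosen in hindsight so that he never overspends over $K$ consecutive days. The first advertiser would like to do as well as the second on the problem

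$$
\text{minimize }\sum_{t=1}^T f_t(x_t)\qquad\text{subject to }\sum_{t=1}^T g_t(x_t)\le 0. \tag{1}
$$

Liakopoulos et al. (2019) proved that she can, up to sublinear errors, whenever $K=o(T)$. Their algorithm, COLD, records her debt in a virtual queue and uses it as a Lagrange multiplier.

The second advertiser also runs a debt, but his never exceeds $\mathcal O(K)$. Regret already compares her loss with his loss. We show that the analysis becomes much shorter if one also compares her debt with his debt.

### 1.1. Related work

Mannor et al. (2009) showed that sublinear regret and sublinear residual are incompatible when the comparator need only meet the budget over the whole horizon. For comparators that meet it in every round, Neely & Yu (2017) obtained $\mathcal O(\sqrt T)$ bounds on both under a Slater condition. COLD builds on their update, and our estimates (8) and (9) for the gradient step are the standard ones used in their work.

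Liakopoulos et al. (2019) introduced the $K$-benchmark and proved the theorem considered here. Their proof sums the drift of the squared queue over $K$ rounds, in the spirit of Neely (2010), and then over all positions of the window. Sid-Ali et al. (2023) use the same $K$-round summation for a related algorithm.

Sinha & Vaze (2024) give a short analysis of a different algorithm, with better rates when $K=1$. We follow them in reading both guarantees off a single inequality. Their extension to window feasibility concerns the problem without losses, so it does not give the theorem above.

The ingredients of our potential also have precedents. Liang & Modiano (2018) generalize window conditions in network control by bounding the peak backlog of an optimal policy, so the idea of measuring a benchmark by its queue is not ours. Lemma 1 is the classical busy-period argument for the recursion of Lindley (1952). The squared distance to a *fixed* primal–dual pair is a standard potential, used for example by Mahdavi et al. (2012). More recently, Braverman et al. (2026) designed an algorithm for finitely many experts and hard budgets whose potential measures both reward and spending relative to a mixture of experts.

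### 1.2. Our contributions

Our contribution is a proof based on a coupling. We run COLD's queue recursion a second time, with the same linearized constraints, at the benchmark action. The potential is the squared distance between the two (action, queue) pairs. To our knowledge, this coupling has not been used for $K$-benchmarks before.

Table 1 shows the steps that it removes. The proof invokes no result from the papers above.

| Task | Liakopoulos et al. (2019) | This paper |
|---|---|---|
| Use the window condition | Bound queue-weighted sums over each window (Lemma 8, Corollary 2) | Bound one unweighted sum |
| Bound the regret | Sum over overlapping windows, then restore boundary terms (Lemma 7) | Telescope once, giving (11) |
| Bound the queue | Extract it from a sum of $K$ squared queues, for every $t$ (Lemma 4) | Only the final value is needed, and (11) contains it |
| Bound the residual | Bound each step by the queue, then sum the queue bounds (Lemma 6) | Cauchy–Schwarz and (11) |

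*Table 1. The two proofs compared. Numbers in the middle column refer to the original paper.*

## 2. OCO with long-term budget constraints

### 2.1. Problem formulation and assumptions

In round $t=1,\dots,T$ the learner plays $x_t\in\mathcal X\subset\mathbb R^d$, and then $f_t$ and $g_t$ are revealed. We write $f_t'$ and $g_t'$ for their subgradients at $x_t$. Norms are Euclidean. The setting is that of Liakopoulos et al. (2019).

**(A1)** $\mathcal X$ is compact and convex, and has diameter $D$.

**(A2)** Every $f_t$ and $g_t$ is convex, with $\|f_t'\|,\|g_t'\|\le G$ and $|f_t|,|g_t|\le F$ on $\mathcal X$.

**(A3)** For the given $K\in\{1,\dots,T\}$, the following set is nonempty:
$$
\mathcal X_K=\Big\{x\in\mathcal X:\ \sum_{\tau=t}^{t+K-1}g_\tau(x)\le0\ \text{ for }1\le t\le T-K+1\Big\}.
$$

Constants in $\mathcal O(\cdot)$ depend only on $D$, $F$ and $G$. Every argument below applies to each realized sequence of functions, so the adversary may be adaptive.

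### 2.2. Performance metric

A *$K$-benchmark* $x_*^K$ is a minimizer of $\sum_{t=1}^T f_t$ on $\mathcal X_K$. The *regret* and the *constraint residual* are

$$
R_K(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_*^K)\big),\qquad Ctr(T)=\sum_{t=1}^T g_t(x_t).
$$

## 3. The algorithm

COLD has a cautiousness parameter $V>0$ and a regularization strength $\alpha>0$. It uses the linearized constraint

$$
\ell_t(x)=g_t(x_t)+\langle g_t',x-x_t\rangle ,
$$

which satisfies $\ell_t\le g_t$ on $\mathcal X$ by convexity. Let $\Pi_{\mathcal X}$ denote Euclidean projection, and let $[a]^+=\max\{a,0\}$.

**COLD** (Liakopoulos et al., 2019). Start from $x_1\in\mathcal X$ and $q_1\in[0,F+GD]$. After each round $t=1,\dots,T$, set

$$
x_{t+1}=\Pi_{\mathcal X}\Big[x_t-\frac{Vf_t'+q_tg_t'}{2\alpha}\Big], \tag{2}
$$

$$
q_{t+1}=[q_t+\ell_t(x_{t+1})]^+. \tag{3}
$$

In the original notation, $q_t=Q(t+1)$ and $\ell_t=\hat g_{t+1}$. The original first step refers to functions $f_0,g_0$. Taking them to be zero gives $q_1=0$, and any other choice satisfying (A2) gives $q_1\le F+GD$. Our initialization covers all these choices. The point $x_{T+1}$ is never played.

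### 3.1. Coupled drift plus loss framework

Fix $y\in\mathcal X_K$. For the analysis only, define the *benchmark queue* by

$$
h_1=q_1,\qquad h_{t+1}=[h_t+\ell_t(y)]^+. \tag{4}
$$

The next lemma is the only place where windows appear.

**Lemma 1 (Benchmark queue bound).** *For $1\le t\le T+1$,*
$$
0\le h_t\le H:=q_1+(K-1)F .
$$

*Proof.* Let $s\le t$ be the last index with $h_s=0$, or let $s=1$ if there is none. Since $h_{s+1},\dots,h_t$ are positive,
$$
h_t=h_s+\sum_{\tau=s}^{t-1}\ell_\tau(y)\le q_1+\sum_{\tau=s}^{t-1}g_\tau(y).
$$
Cut the last sum into windows of length $K$ and at most $K-1$ leftover terms. Each window contributes at most $0$, and each leftover term at most $F$. □

Now define the potential and the step length

$$
\Phi_t=\tfrac12(q_t-h_t)^2+\alpha\|x_t-y\|^2,\qquad m_t=\|x_{t+1}-x_t\|. \tag{5}
$$

**Lemma 2 (One-round drift).** *For $1\le t\le T$,*

$$
\Phi_{t+1}-\Phi_t+V\big(f_t(x_t)-f_t(y)\big)+\frac\alpha2m_t^2\ \le\ GDh_t+\frac{G^2D^2}{2}+\frac{V^2G^2}{2\alpha}. \tag{6}
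$$

*Proof.* The inputs to the two queues differ by
$$
\delta_t=\ell_t(x_{t+1})-\ell_t(y)=\langle g_t',x_{t+1}-y\rangle,\qquad|\delta_t|\le GD .
$$
Since $[\cdot]^+$ is 1-Lipschitz, $|q_{t+1}-h_{t+1}|\le|q_t-h_t+\delta_t|$. Squaring gives

$$
\tfrac12(q_{t+1}-h_{t+1})^2-\tfrac12(q_t-h_t)^2\le q_t\delta_t-h_t\delta_t+\tfrac12\delta_t^2. \tag{7}
$$

If $z$ is the point projected in (2), then $\langle z-x_{t+1},y-x_{t+1}\rangle\le0$. Therefore

$$
\begin{aligned}
\alpha\big(\|x_{t+1}-y\|^2-\|x_t-y\|^2+m_t^2\big)&=2\alpha\langle x_t-x_{t+1},y-x_{t+1}\rangle\\
&\le-V\langle f_t',x_{t+1}-y\rangle-q_t\delta_t.
\end{aligned}\tag{8}
$$

By convexity, $f_t(x_t)-f_t(y)\le\langle f_t',x_t-y\rangle\le\langle f_t',x_{t+1}-y\rangle+Gm_t$. Multiplying by $V$ and applying the AM–GM inequality to $VGm_t$,

$$
V\big(f_t(x_t)-f_t(y)\big)\le V\langle f_t',x_{t+1}-y\rangle+\frac\alpha2m_t^2+\frac{V^2G^2}{2\alpha}. \tag{9}
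$$

Add (7), (8) and (9). The terms $q_t\delta_t$ and $V\langle f_t',x_{t+1}-y\rangle$ cancel, and $-h_t\delta_t+\frac12\delta_t^2\le GDh_t+\frac12G^2D^2$. □

## 4. Performance analysis

We first state explicit bounds for arbitrary parameters.

**Proposition 1 (COLD performance).** *Assume (A1)–(A3), let $V,\alpha>0$, and put*
$$
C=\alpha D^2+T\Big(GDH+\frac{G^2D^2}{2}+\frac{V^2G^2}{2\alpha}\Big).
$$
*Then COLD satisfies*

$$
R_K(T)\le\frac CV,\qquad Ctr(T)\le H+\sqrt{\Big(1+\frac{G^2T}{\alpha}\Big)\big(2C+4FVT\big)}. \tag{10}
$$

The original choice of parameters then gives the main theorem.

**Theorem 1 (Achievable tradeoffs; Liakopoulos et al., 2019).** *Assume (A1)–(A3). If $K\le V\le T$ and $\alpha=\max\{T,V\sqrt T\}$, then COLD satisfies*
$$
R_K(T)=\mathcal O\big(KT/V+\sqrt T\big),\qquad Ctr(T)=\mathcal O\big(\sqrt{VT}\big).
$$
*In particular, if $K=T^{1-\epsilon}$ with $0<\epsilon\le1$, then $V=T^{1-\epsilon/2}$ and $\alpha=V\sqrt T$ give*
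$$
R_K(T)=\mathcal O(T^{1-\epsilon/2}),\qquad Ctr(T)=\mathcal O(T^{1-\epsilon/4}).
$$

**Remark 1.** The shorter proof loses nothing in the explicit regret bound. Take $q_1=0$ and $B=(F+GD)^2/2$. Then $GDH+G^2D^2/2\le BK$, so
$$
R_K(T)\le\frac{BKT}{V}+\frac{G^2VT}{2\alpha}+\frac{D^2\alpha}{V}.
$$
These are three of the five nonnegative terms in Eq. (13) of the original paper.

**Remark 2.** Suppose only that $y\in\mathcal X$ satisfies $\sum_{t\in I}g_t(y)\le\sigma$ on every interval $I$ of rounds, for some $\sigma\ge0$. The display in the proof of Lemma 1 gives $h_t\le q_1+\sigma$. Proposition 1 therefore holds for the regret against $y$, with $H=q_1+\sigma$ and without (A3). This condition is the analogue of the backlog condition of Liang & Modiano (2018).

### 4.1. Outline of the proofs

It remains to sum (6) over $t$. The resulting inequality controls the regret, the final queue and the movement of the iterates. The last two together control the residual. The appendix gives these steps in full.

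To see what the coupling saves, suppose that we had used the usual term $\frac12q_t^2$ in (5). The calculation of Lemma 2 would then leave the error $q_t\ell_t(y)$. Here $q_t$ may be large and $\ell_t(y)$ may be positive, so one must look for cancellation between rounds while the weight $q_t$ keeps changing. This is why the original proof works with $K$-round drifts, which it must later convert back into bounds on a single queue value and a single regret.

With the coupling, the error is $-h_t\delta_t$. It does not involve $q_t$, and it is $\mathcal O(K)$ in each round separately.

## 5. Conclusion

The regret and residual guarantees of COLD follow from a one-round inequality once its queue is measured against the queue of the benchmark. The window condition serves only to keep that second queue short, and any other condition that does so can take its place.

## 6. Appendix with proofs

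### 6.1. Proof of Proposition 1

Take $y=x_*^K$ and sum (6) over $t=1,\dots,T$. We have $\Phi_1\le\alpha D^2$ because $h_1=q_1$, and $h_t\le H$ by Lemma 1. Dropping the term $\alpha\|x_{T+1}-y\|^2\ge0$ gives

$$
VR_K(T)+\tfrac12S\le C,\qquad\text{where }S=(q_{T+1}-h_{T+1})^2+\alpha\sum_{t=1}^Tm_t^2. \tag{11}
$$

Since $S\ge0$, the regret bound follows. Since $R_K(T)\ge-2FT$, we also get $S\le2C+4FVT$.

For the residual, (3) gives $q_{t+1}\ge q_t+g_t(x_t)-Gm_t$. Sum over $t$, and use $q_1\ge0$ and $h_{T+1}\le H$:
$$
Ctr(T)\le H+(q_{T+1}-h_{T+1})+G\sum_{t=1}^Tm_t\le H+\sqrt{\Big(1+\frac{G^2T}{\alpha}\Big)S}.
$$
The last step is Cauchy–Schwarz for the vectors $(1,G/\sqrt\alpha,\dots,G/\sqrt\alpha)$ and $(q_{T+1}-h_{T+1},\sqrt\alpha\,m_1,\dots,\sqrt\alpha\,m_T)$. Inserting the bound on $S$ proves (10). □

### 6.2. Proof of Theorem 1

We have $H\le K(F+GD)$. The choice of $\alpha$ gives $\alpha\le T+V\sqrt T$ and $V^2T/\alpha\le V\sqrt T$. Hence
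$$
C=\mathcal O\big(KT+V\sqrt T\big),
$$
and (10) gives $R_K(T)=\mathcal O(KT/V+\sqrt T)$.

Because $K\le V\le T$, we also have $C=\mathcal O(VT)$ and $H=\mathcal O(\sqrt{VT})$. Since $T/\alpha\le1$, (10) gives $Ctr(T)=\mathcal O(\sqrt{VT})$.

Finally, let $K=T^{1-\epsilon}$ and $V=T^{1-\epsilon/2}$. Then $V\ge\sqrt T$, so $\max\{T,V\sqrt T\}=V\sqrt T$. Moreover $KT/V=T^{1-\epsilon/2}\ge\sqrt T$ and $\sqrt{VT}=T^{1-\epsilon/4}$, which gives the last claim. □
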